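# Identification of causal effects in linear models: a complete rule for several latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Two proxies of one unobserved confounder are known to identify a linear causal effect outside an exceptional set of distributions. We replace this sufficient condition by a necessary and sufficient one. It holds for every Gaussian directed acyclic graph, with any number of latent variables in any position, and at every covariance matrix. When identification fails, it gives sharp bounds. The rule runs in polynomial time, with a universal exponent, once two quantities are fixed: the number $k$ of latent nodes, and the largest number $d$ of observed parents of a latent node or of a child of one. If either is unrestricted, the problem is coNP-hard. We also show that generic and rational identifiability depend only on a subgraph with $O(k^3d^5)$ nodes, which is found in polynomial time from the graph alone.

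**Keywords** Causal effect · Directed acyclic graph · Fixed-parameter tractability · Identification · Latent variable · Proxy · Sharp bounds

**Mathematics Subject Classification** Primary 62H22; Secondary 62D20, 68Q27

## 1 Introduction

An unmeasured common cause of a treatment and a response usually leaves traces on other variables. In a linear system these traces may suffice to remove the confounding. Kuroki and Pearl (2014) showed how to do so with two proxies. Stanghellini and Pakpahan (2015, Theorem 3) gave conditions on a directed acyclic graph (DAG) under which such formulas apply. Their theorem adjusts for one latent variable, is only sufficient, and is silent when a denominator vanishes.

Several contributions enlarge the class of identified models. Stanghellini and Wermuth (2005) and Leung et al. (2016) treat one latent variable, and Miao et al. (2018) extend the proxy argument beyond linear models. For several latent variables there are the latent-factor half-trek criterion of Barber et al. (2022) and its extensions by Sturma and Drton (2025) and Hochsprung et al. (2026). These three criteria are sufficient and generic, so nothing can be concluded when they fail.

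Complete methods rely on Gröbner bases (García-Puente et al. 2010) or on real quantifier elimination (Dörfler et al. 2024). Their time bounds are exponential, or worse, in the size of the graph. Hollering et al. (2026) find formulas of a prescribed degree in quasi-polynomial time. Complete polynomial-time procedures are known for models with correlated errors in which each node has at most one parent, see Gupta and Bläser (2024).

We give a complete solution whose exponential cost depends on $k$ and $d$ only. Theorem 1 determines all values of the effect that are compatible with a given covariance matrix. Theorem 2 reduces the generic problem to a subgraph whose size is polynomial in $k$ and $d$. Since the answers are exact, they cover every direct effect in a DAG that any sufficient criterion identifies, and they also certify non-identification. To our knowledge, no complete polynomial-time procedure has been published for this class of models.

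Sections 2 and 3 introduce the models and the notions of identification, and Sect. 4 states the problem. The main results are in Sects. 5 and 6. Section 7 shows that both $k$ and $d$ are needed in Theorem 1. An illustration is in Sect. 8 and conclusions are in Sect. 9. Proofs are in the appendices.

## 2 Directed acyclic graph models

Let $G$ be a DAG with nodes $1,\dots,n$, numbered so that parents precede children. The *family* of $v$ is $fa(v)=pa(v)\cup\{v\}$. Two nodes are *neighbours* if some family contains both. We write $N(v)$ for the union of the families containing $v$, and $N(J)=\bigcup_{v\in J}N(v)$.

The nodes are partitioned into observed nodes $O$ and latent nodes $H$. Latent nodes may have parents of either kind. We put $U=X_H$.

A *parameter* is a matrix $A=(a_{vw})$ with $a_{vv}>0$ and $a_{vw}=0$ for $w\notin fa(v)$. It defines the system
$$AX=\epsilon,\qquad \epsilon\sim N(0,I).$$
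We regard row $v$ as the linear form $a_v=\sum_w a_{vw}X_w$. The joint density is then $\prod_v a_{vv}\phi(a_v)$, with $\phi$ the standard normal density. The latent part of row $v$ is $g_v=(a_{vh})_{h\in H}$.

A centred nonsingular Gaussian vector arises in this way if and only if each variable is independent of its other predecessors given its parents, that is,
$$\det\operatorname{cov}\big(X_{fa(v)},X_{pa(v)\cup\{w\}}\big)=0\quad\text{for all } w<v,\ w\notin pa(v). \tag{2.1}$$

## 3 Parametric identification

Fix an arrow $x\to y$ between observed nodes. Its direct effect is $\alpha_{yx}=-a_{yx}/a_{yy}$, the coefficient of $X_x$ in the regression of $X_y$ on its parents. Let $\Sigma(A)$ be the covariance matrix of $X_O$.

**Definition 1** (*Identified set*) For a positive definite $\Sigma$, let
$$\mathcal I_G(\Sigma)=\{\alpha_{yx}(A):\Sigma(A)=\Sigma\}.$$
The effect is *identified at* $\Sigma$ if this set is a single point.

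A statement holds for *generic* $A$ if it holds outside a proper algebraic subset of the parameters.

**Definition 2** (*Generic identification*) The effect is *generically globally identified* if $\mathcal I_G(\Sigma(A))$ is a point for generic $A$, and *generically locally identified* if this set is finite for generic $A$. It is *rationally identified* if, for generic $A$, it equals a fixed rational function of $\Sigma(A)$.

## 4 The confounding problem

The basic case of Theorem 3 of Stanghellini and Pakpahan (2015) is the graph $z\to x\to y\leftarrow w$, with one latent parent of all four nodes. There,
$$\alpha_{yx}=\frac{\sigma_{xy}\sigma_{zw}-\sigma_{xw}\sigma_{zy}}{\sigma_{xx}\sigma_{zw}-\sigma_{xz}\sigma_{xw}}, \tag{4.1}$$
provided that the denominator is not zero. Their theorem also allows conditioning on covariates and exchanging $z$ and $w$. It thus gives $\mathcal I_G(\Sigma)$ for particular pairs $(G,\Sigma)$. We want this set for all pairs.

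**Definition 3** (*Exposed node*) A node is *exposed* if its family contains a latent node. We write $k=|H|$, and $d$ for the largest number of observed parents of an exposed node.

If $y$ is not exposed, $\alpha_{yx}$ is an observable regression coefficient. We therefore assume that $y$ is exposed, so that $k,d\ge1$. The graph above has $k=1$ and $d=2$. These quantities restrict neither the number of children of any node nor the number of parents of an unexposed node.

## 5 A complete rule for the identification of $\alpha_{yx}$

Let $X_{\le t}$ denote the *observed* variables with index at most $t$, and $X_{>t}$ the remaining observed variables. Let $P_t$ be least-squares projection on $X_{\le t}$. For observed $w$, the fitted value $P_tX_w$ is computed from $\Sigma$ by one univariate regression.

For a set $W$ of exposed nodes, put
$$\mathcal T(W)=\operatorname{span}\Big\{P_tX_w:\ w\in O\cap\bigcup_{v\in W}fa(v),\ \ t\in W\text{ or }t+1\in W\Big\}.$$
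This space has dimension at most $2|W|^2(d+1)$. Let the vector $T$ list a basis chosen among these fitted values. Its entries serve as constructed proxies.

Consider the Gaussian extensions of $X_O\sim N(0,\Sigma)$ given by
$$U=BT+\eta,\qquad \eta\sim N(0,\Psi)\text{ independent of }X_O, \tag{5.1}$$
where $\Psi$ is positive definite. Let $\mathcal I_W$ be the set of values of $\alpha_{yx}$ over those $(B,\Psi)$ for which (2.1) holds.

**Theorem 1** *For every DAG $G$ and every positive definite $\Sigma$:*

1. *$\mathcal I_G(\Sigma)=\bigcup_W\mathcal I_W$, where $W$ ranges over the sets of at most $2k+1$ exposed nodes. In particular, $\alpha_{yx}$ is identified at $\Sigma$ if and only if this union is a point.*
2. *There is a bound $c=(k+1)^{O(k^3d)}$, independent of $n$ and $\Sigma$, such that at most $c$ sets $W$ are needed, and $\mathcal I_G(\Sigma)$ is a union of at most $c$ points and intervals.*
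3. *If $\Sigma$ has rational entries, $\mathcal I_G(\Sigma)$ can be computed exactly in time $c\,\ell^{O(1)}$, where $\ell$ is the length of the input.*

*Proof* See Appendix A. □

All implied constants are absolute, and no genericity or faithfulness is assumed. The intervals may be unbounded, and the set is empty exactly when $\Sigma$ contradicts the model. Whenever (4.1) is valid, the rule returns its value.

Describing latent variables through a few indicators is a classical device in factor analysis. Tunçel et al. (2022) combine it with polynomial systems in few unknowns to split a matrix into diagonal and low-rank parts. The new steps here are the space $\mathcal T(W)$, which accommodates an arbitrary DAG, and an exchange argument that makes the number of sets $W$ independent of $n$.

## 6 A graphical reduction for generic identification

Identification must often be assessed before any data are collected. For a subgraph $G^*$, let $A^*$ retain the entries of $A$ that belong to the nodes and arrows of $G^*$.

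**Theorem 2** *From $G$ alone one can compute, in time $n^{O(1)}$, a subgraph $G^*$ that contains $x\to y$, has $O(k^3d^5)$ nodes, and has the following properties.*

1. *For generic $A$, $\mathcal I_G(\Sigma(A))=\mathcal I_{G^*}(\Sigma(A^*))$.*
2. *For generic $A$, $\Sigma(A^*)$ is a fixed rational function of $\Sigma(A)$. The effect is rationally identified in $G$ if and only if it is rationally identified in $G^*$.*

*Consequently, each property in Definition 2 is decidable in time $2^{(k+d)^{O(1)}}+n^{O(1)}$.*

*Proof* See Appendix B. □

The function in part 2 is an explicit sequence of regressions and matrix inversions. Hence a formula for $G^*$ yields a formula for $G$. Leung et al. (2016, Sect. 5) transfer local identifiability from certain subgraphs to the whole graph when there is one latent source. Theorem 2 works in both directions and preserves the entire identified set.

## 7 Limits of the rule

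Dörfler et al. (2024) proved that identification at a given covariance matrix is hard when arbitrarily many errors may be correlated. One latent variable is already enough.

**Proposition 1** *Given $G$ and a rational $\Sigma$ in its model, it is coNP-hard to decide whether $\alpha_{yx}$ is identified at $\Sigma$. This holds for graphs with $k=1$, and also for graphs with $d=1$.*

*Proof* See Appendix C. □

Thus, unless P = NP, neither $k$ nor $d$ can be removed from the factor $c$ in the running time of Theorem 1.

## 8 Coleman's problem with repeated tests

Stanghellini and Pakpahan (2015) discuss Coleman's study of the effect of school type $D$ on a test score $Y$. Suppose that earlier scores $Y_1\to\dots\to Y_r$ are recorded, that $Y_r$ affects both $D$ and $Y$, and that $k$ latent abilities affect every observed variable. Then $d=2$ for every $r$. Two cases can be written in closed form.

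Let $k=1$ and $r=2$. After regressing out $Y_2$, the only restriction is that $Y_1$ is independent of $(D,Y)$ given $U$. Generically we may rescale so that $Y_1=U+e$. The variance of $e$ is then free between zero and the residual variance of $Y_1$ given $D$ and $Y$. The effect is a monotone linear-fractional function of this variance. The identified set is therefore the open interval with endpoints
$$\beta_{YD\cdot Y_1Y_2}\qquad\text{and}\qquad-\beta_{Y_1D\cdot YY_2}/\beta_{Y_1Y\cdot DY_2},$$
where $\beta$ denotes a partial regression coefficient. Here Theorem 1 returns the classical errors-in-variables bounds, see Klepper and Leamer (1984).

Now let $k$ be arbitrary and $r\ge6k-1$. Split the first $3k$ odd-numbered scores into three consecutive groups of size $k$. Lemma 3 below applies with $S=H$ and $C=\emptyset$. It gives the joint covariance matrix of $X_O$ and a nonsingular transform $\tilde U$ of $U$. The effect is the coefficient of $D$ in the regression of $Y$ on $(D,Y_r,\tilde U)$.

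Theorems 1 and 2 also settle every other value of $r$, and variants with further lags or with abilities that respond to schooling.

## 9 Conclusions

With few latent variables and sparse confounded equations, the identification of a direct effect can be decided completely in polynomial time, both at a given distribution and generically. Gaussianity can be replaced by uncorrelated errors if identification is understood to use second moments only.

The constants are large and we have not optimized them. The results do not cover cyclic graphs. Proposition 1 concerns a given $\Sigma$, and we make no hardness claim for the generic problem.

## Appendix A: Proof of Theorem 1

Let $\Sigma(A)=\Sigma$ and put $L_t=\operatorname{span}\{g_v:v>t\}$. Call $v$ a *pivot* if $g_v\notin L_v$. There are at most $k$ pivots, and all are exposed. Put
$$W(A)=H\cup\{y\}\cup\{\text{pivots}\},\qquad W_t=\{v\in W(A):v>t\}.$$

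**Lemma 1** *If $g\in L_t$, then $P_n(g^\top U)\in\mathcal T(W_t)$.*

*Proof* We use downward induction, starting from $L_n=\{0\}$. In the step from $t=v$ to $t=v-1$, it suffices to treat a pivot $v$ and the variable $\zeta=g_v^\top U$.

Let $\xi$ list the variables $g^\top U$ for $g$ in a basis of $L_v$. The density factors of the nodes up to $v$ are functions of $(X_{\le v},U)$. The other factors are functions of $(X_O,\xi)$. Hence $U$ is independent of $X_{>v}$ given $(X_{\le v},\xi)$, and for some vector $\gamma$,
$$E(\zeta\mid X_O,\xi)=P_v\zeta+\gamma^\top(\xi-P_v\xi).$$
Applying $P_n$ gives
$$P_n\zeta=P_v\zeta+\gamma^\top(P_n\xi-P_vP_n\xi). \tag{A.1}$$

By induction, the entries of $P_n\xi$ lie in $\mathcal T(W_v)\subseteq\mathcal T(W_{v-1})$. The latter space is invariant under $P_v$, because $v\in W_{v-1}$ and $P_vP_t=P_{\min(v,t)}$. So it contains the second term of (A.1).

For the first term, equation $v$ gives
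$$P_v\zeta=P_v\epsilon_v-\sum_{w\in fa(v)\cap O}a_{vw}X_w.$$
The error $\epsilon_v$ is independent of all variables before $v$. Thus $P_v\epsilon_v$ is zero if $v$ is latent, and a multiple of $X_v-P_{v-1}X_v$ if $v$ is observed. Since $X_w=P_vX_w$ for observed $w\le v$, all terms lie in $\mathcal T(W_{v-1})$. □

The block $A_{HH}$ is nonsingular, so $L_0=\mathbb R^H$. By Lemma 1, the law defined by $A$ has the form (5.1) with $W=W(A)$. Conversely, an extension (5.1) satisfying (2.1) comes from a parameter with observed covariance $\Sigma$. This proves part 1.

We next select the sets $W$ that are needed. Fix $W$, its basis $T$, and $j\in\{0,\dots,k\}$. Let $\Gamma$, $B$ and $\Psi$ be matrices of unknowns, of sizes $j\times k$, $j\times\dim\mathcal T(W)$ and $j\times j$. For observed $w$, put $R_w=T-P_{w-1}T$ and
$$\Omega_w=\Psi+B\operatorname{var}(R_w)B^\top,$$
$$\Phi_w=\det(\Omega_w)\,P_{w-1}X_w+\operatorname{cov}(X_w,R_w)B^\top\operatorname{adj}(\Omega_w)\,(\Gamma U-BP_{w-1}T).$$
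For $j=0$ this means $\Phi_w=P_{w-1}X_w$. The expression $\Phi_w$ is a linear form in $X$, and its coefficients are polynomials of degree at most $2k$ in the unknowns. Let $\mathcal P_w$ be the set of coefficients of the nodes outside $pa(w)$.

Set $\min\emptyset=n+1$. An exposed observed node $u<\min W$ is a *candidate* for $W$ if, for some $j$,
$$\mathcal P_u\not\subseteq\operatorname{span}\bigcup\{\mathcal P_w: w\in O,\ u<w<\min W\}.$$
Build a list $\mathcal L$ starting from the empty set. Whenever $W\in\mathcal L$ and $|W|\le2k$, add $W\cup\{u\}$ for each $u<\min W$ that is a candidate for $W$ or belongs to $H\cup\{y\}$.

**Lemma 2** *Every value in $\mathcal I_G(\Sigma)$ is attained by a parameter $A$ with $\Sigma(A)=\Sigma$ and $W(A)\in\mathcal L$.*

*Proof* Among the parameters giving $\Sigma$ and this value, choose one that minimizes $\sum_{v\in W(A)}2^v$. It suffices to show that each $u\in W(A)\setminus(H\cup\{y\})$ is a candidate for $W=W_u$. The elements of $W(A)$ can then be added in decreasing order.

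Let $L^-$ consist of the vectors of $L_u$ that vanish at all latent nodes after $u$. Let the rows of $\Gamma$ be a basis of $L^-$, and put $\xi=\Gamma U$. By Lemma 1, $\xi=BT+\eta$, where $\eta$ is independent of $X_O$ and has positive definite covariance $\Psi$. At these values of the unknowns, $\xi-P_{w-1}\xi=BR_w+\eta$ has covariance $\Omega_w$. Therefore
$$\Phi_w/\det\Omega_w=E(X_w\mid X_{\le w-1},\xi). \tag{A.2}$$

No latent node lies between $u$ and $\min W$. So for $u<w<\min W$ we have $g_w\in L^-$, and (A.2) is the regression of $X_w$ on its parents. All polynomials in $\mathcal P_w$ therefore vanish at $(\Gamma,B,\Psi)$.

Suppose that $u$ is not a candidate. Then the polynomials in $\mathcal P_u$ vanish too, so the regression of $X_u$ on $(X_{\le u-1},\xi)$ involves only parents of $u$. Replace row $u$ of $A$ by the standardized residual of this regression. The result is a parameter $A'$.

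We claim that $\Sigma(A')=\Sigma$. Since $\xi$ involves only nodes before $u$, the replacement preserves the law of $(X_{\le u},\xi)$. The conditional density of $X_{>u}$ given all nodes up to $u$ is also unchanged. It is the integral of $\prod_{v>u}a_{vv}\phi(a_v)$ over the latent variables after $u$. As a function of $U$, this integral is invariant under translations in $L_u^\perp$ and under translations of the latent coordinates after $u$. These two subspaces sum to $(L^-)^\perp$. Hence the integral depends on $U$ only through $\xi$, which proves the claim.

Row $y$ and the pivots after $u$ are unchanged. But $g'_u\in L^-\subseteq L_u$, so $u\notin W(A')$. Since $\sum_{v<u}2^v<2^u$, this contradicts minimality. □

Thus $\mathcal I_G(\Sigma)=\bigcup_{W\in\mathcal L}\mathcal I_W$.

All systems above have at most $m=O(k^3d)$ unknowns. Polynomials of degree at most $2k$ in these unknowns form a space of dimension at most $(m+1)^{2k}$. As the nodes are scanned downwards, each candidate strictly enlarges a subspace of it for some $j$. So each $W$ has at most $(k+1)(m+1)^{2k}$ candidates, and
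$$|\mathcal L|\le\big[(k+1)\{(m+1)^{2k}+1\}\big]^{2k+2}\le(k+1)^{O(k^3d)}.$$

Under (5.1), a minor of the joint covariance matrix has degree at most $2k$ in $(B,\Psi)$, since each latent row or column contributes at most one to the degree. Hence $\mathcal I_W$ is the projection of a set defined by $k+2$ polynomial conditions of degree at most $4k$:

- the sum of squares of the determinants (2.1) is zero;
- Cramer's rule for $\alpha_{yx}$ holds;
- the $k$ leading principal minors of $\Psi$ are positive.

We use the following form of quantifier elimination (Basu et al. 2006, Theorem 14.16). A formula with one free variable, $m$ existential variables and $s$ polynomials of degree at most $\delta\ge2$ defines a union of $(s\delta)^{O(m)}$ points and intervals. For rational coefficients, this union is computed in time $(s\delta)^{O(m)}$ times a polynomial in their bit length. Here $(s\delta)^{O(m)}=(k+1)^{O(k^3d)}$, which gives part 2.

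The coefficients of all our polynomials are obtained by interpolation on the grid $\{0,\dots,2k\}^m$, and each evaluation takes polynomial time. Candidates are found by Gaussian elimination. This gives part 3. □

## Appendix B: Proof of Theorem 2

Let $S\subseteq H$ and $C\subseteq O$. Call $(S,C)$ *recoverable* in $G$ if there is a rational map $\rho$ with two properties. Its denominator is nonzero at $\Sigma(A)$ for generic $A$. For every $A$ at which that denominator is nonzero, there are a nonsingular matrix $R$ and a matrix $F$ such that
$$\operatorname{var}(X_O,\tilde U)=\rho(\Sigma(A)),\qquad \tilde U=RX_S+FX_C.$$
The pair $(\emptyset,\emptyset)$ is always recoverable.

The next lemma adapts the three-block argument of Anderson and Rubin (1956). We apply it to the concentration matrix, in the spirit of Stanghellini and Wermuth (2005). Matchings are used for a related purpose by Sturma et al. (2025).

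**Lemma 3** *Let $S\ne\emptyset$ and let $J_1,\dots,J_q$, $q\ge3$, be disjoint sets of $|S|$ observed nodes. Suppose that:*

1. *no two nodes of $\bigcup_jJ_j$ are neighbours, and all their latent neighbours lie in $S$;*
2. *each $J_j$ can be matched one-to-one with $S$ by pairs of neighbours;*
3. *$C\supseteq O\cap\bigcap_jN(J_j)$.*

*Then $(S,C)$ is recoverable.*

*Proof* Put $Q=A^\top A$ and $K=\Sigma(A)^{-1}$. The entry $Q_{vw}$ vanishes unless $w\in N(v)$. Let $M_j=Q_{J_jS}$.

For each matched pair of $J_j$ and $S$, choose a family containing the pair. These families are distinct by Condition 1. Set the two corresponding entries in each such row of $A$ to one, and all other entries of $A$ to zero. Then $M_j$ is a permutation matrix. So $\det M_j$ is a nonzero polynomial in the free entries of $A$.

Write $E(X_S\mid X_O)=\sum_{w\in O} b_wX_w$ and $\Psi=\operatorname{var}(X_S\mid X_O)=(Q_{HH}^{-1})_{SS}$. We have $E(U\mid X_O)=-Q_{HH}^{-1}Q_{HO}X_O$ and $K=Q_{OO}-Q_{OH}Q_{HH}^{-1}Q_{HO}$. With Condition 1, these identities give
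$$K_{J_jw}=M_jb_w\quad(w\notin N(J_j)),\qquad K_{ij}:=K_{J_iJ_j}=-M_i\Psi M_j^\top\quad(i\ne j).$$
The blocks $K_{ij}$ are thus generically nonsingular. Whenever they are nonsingular, so are the $M_j$.

Put $\tilde U=M_1(X_S-\sum_{w\in C}b_wX_w)$. For each $w\in O\setminus C$, choose $j$ with $w\notin N(J_j)$, and choose $i\notin\{1,j\}$. The coefficient of $X_w$ in $E(\tilde U\mid X_O)$ is
$$M_1b_w=K_{1i}K_{ji}^{-1}K_{J_jw}.$$
The coefficients of $X_C$ are zero, and
$$\operatorname{var}(\tilde U\mid X_O)=M_1\Psi M_1^\top=-K_{12}K_{32}^{-1}K_{31}.$$
These formulas define $\rho$. □

To *cut* an observed node $u$ is to delete the arrows into it. Let $G^u$ be the resulting graph, and let $A^u$ be $A$ with the deleted coefficients set to zero.

**Lemma 4** *Let $(S,C)$ be recoverable in both $G$ and $G^u$, and put $Z=S\cup C$. Let $E$ be a set of observed nodes that come after all nodes of $Z$ and whose latent parents lie in $S$. Let $u\in E\setminus\{y\}$. Suppose that for each $z\in Z\setminus pa(u)$ there is a set $E_z\subseteq E\setminus\{u\}$, containing no child of $z$, such that generically*
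$$\mathbb R^{pa(u)\cap H}\subseteq\operatorname{span}\{g_v:v\in E_z\}. \tag{B.1}$$
*Then parts 1 and 2 of Theorem 2 hold with $G^*=G^u$.*

*Proof* Let $f_A$ be the density of $(X_O,X_S)$. The form $a_u$ involves only these variables, so
$$f_A/f_{A^u}=\phi(a_u)/\phi(a_{uu}X_u). \tag{B.2}$$

Consider, in either graph, a generic parameter $A$ and any parameter $A'$ with the same observed covariance. By recoverability, some invertible map
$$\tau:(X_O,X_S)\mapsto(X_O,RX_S+FX_C)$$
carries the law $f_A$ to $f_{A'}$. For $v\in E$, the form $a_v$ is the standardized residual of $X_v$ on $(X_{\le v-1},X_S)$, because these regressors precede $v$ and include its parents. Since $C$ precedes $v$, the map $\tau$ preserves their span. Hence
$$a'_v\circ\tau=a_v\quad\text{and}\quad a'_{vv}=a_{vv}\qquad(v\in E). \tag{B.3}$$

*Identified sets.* Let $A$ be generic in $G$ and $\Sigma(A')=\Sigma(A)$. By (B.2) and (B.3), $\tau$ also carries $f_{A^u}$ to $f_{(A')^u}$. Since $\tau$ fixes $X_O$ and $u\ne y$, we get $\mathcal I_G(\Sigma(A))\subseteq\mathcal I_{G^u}(\Sigma(A^u))$.

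For the reverse inclusion, let $\mathcal V$ be the space of linear forms in $X_{pa(u)}$, and $\mathcal V_0$ the space of forms in $X_{pa(u)\cup Z}$. For $z\in Z\setminus pa(u)$, let $\mathcal V_z(A)$ be spanned by the $X_w$ with $w\in O\setminus\{z\}$ and the $a_v$ with $v\in E_z$. No form in $\mathcal V_z(A)$ involves $X_z$. Therefore
$$\mathcal V_0\cap\bigcap_{z\in Z\setminus pa(u)}\mathcal V_z(A)\subseteq\mathcal V \tag{B.4}$$
for every $A$. By (B.1), equality holds for generic $A$. The left side does not depend on row $u$.

Let $A''$ be a parameter of $G^u$ with $\Sigma(A'')=\Sigma(A^u)$, and let $\tau$ carry $f_{A^u}$ to $f_{A''}$. Composition with $\tau^{-1}$ preserves $\mathcal V_0$. By (B.3), it maps $\mathcal V_z(A)$ onto $\mathcal V_z(A'')$. By (B.4), it therefore maps $\mathcal V$ into $\mathcal V$.

It follows that $a_u\circ\tau^{-1}$ is an admissible row $u$ for $G$, with diagonal entry $a_{uu}=a''_{uu}$. Insert it in $A''$ to obtain $A'$. By (B.2), $\tau$ carries $f_A$ to $f_{A'}$. So $\Sigma(A')=\Sigma(A)$ and $\alpha_{yx}(A')=\alpha_{yx}(A'')$.

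*Rational formulas.* In coordinates $(X_O,\tilde U)$, write the coefficient vector of $a_u$ as $a_{uu}(e_u+\lambda)$, where $e_u$ is a unit vector. By (B.2), the concentration matrix of $(X_O,\tilde U)$ under $A$ is that under $A^u$ plus
$$a_{uu}^2\{(e_u+\lambda)(e_u+\lambda)^\top-e_ue_u^\top\}. \tag{B.5}$$

First use the coordinates supplied by recoverability in $G$. Regressing $X_u$ on $(X_{\le u-1},\tilde U)$ gives $\lambda$ and $a_{uu}^2$ as rational functions of $\Sigma(A)$. So $\Sigma(A^u)$ is a rational function of $\Sigma(A)$, and a formula for $G^u$ gives one for $G$.

Now use the coordinates supplied by recoverability in $G^u$. In them, $\mathcal V_0$ is a coordinate subspace. The forms $a_v/a_{vv}$, $v\in E_z$, are regression residuals, with coefficients rational in $\Sigma(A^u)$. By equality in (B.4), $\mathcal V$ generically has a basis that is rational in $\Sigma(A^u)$.

Let $s$ be the coordinate vector of $\lambda$ in this basis. Since $a_{uu}^{-2}=\Sigma(A^u)_{uu}$, (B.5) gives $\Sigma(A)=h(\Sigma(A^u),s)$ for a rational map $h$. For fixed generic $A^u$, the vector $s$ takes all values as the deleted coefficients vary, while $\alpha_{yx}$ stays constant.

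Suppose that $\alpha_{yx}=(p_1/p_2)(\Sigma(A))$ generically, with polynomials $p_1,p_2$. By continuity, $\alpha_{yx}\,p_2(\Sigma(A))=p_1(\Sigma(A))$ for all $A$. Fix a value $s_0$ attained at a generic $A$ with $p_2(\Sigma(A))\ne0$. Then $(p_1/p_2)(h(\cdot,s_0))$ is a formula for $G^u$. □

We now construct $G^*$. First cut every unexposed node. Lemma 4 allows this with $S=C=\emptyset$ and $E=\{u\}$. This step is the usual removal of an identified factor, see Tian and Pearl (2002). Afterwards every arrow points to an exposed node.

Let $e$ be the number of exposed observed nodes, and put
$$\kappa=(2d+1)(d+1),\qquad q=k^2(2\kappa+1)+4.$$
We show that, if $e\ge2\kappa qk+k$, a further exposed node can be cut.

*Step 1: choosing the blocks.* At most $d(e+k)$ arrows leave observed nodes. So at most $(e+k)/2$ observed nodes have more than $2d$ children. At least $(e-k)/2\ge\kappa qk$ exposed observed nodes therefore have at most $2d$ children. For each such node $v$, the set $N(v)$ has at most $\kappa$ observed members. A greedy choice gives $qk$ of these nodes, no two of which are neighbours. Each has a latent neighbour.

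The expansion lemma (Cygan et al. 2015, Lemma 2.18) states the following. Suppose that a bipartite graph has sides $H$ and $J$, with $|J|\ge q|H|$ and no isolated node in $J$. Then one can find in polynomial time a nonempty $S\subseteq H$ and disjoint sets $J_1,\dots,J_q\subseteq J$, each matched one-to-one with $S$ and with no neighbour outside $S$. Applied to the chosen nodes and their latent neighbours, it gives Conditions 1 and 2 of Lemma 3.

Let $C$ consist of the observed nodes that lie in at least $q-1$ of the sets $N(J_j)$. Then $C\subseteq N(J_1)\cup N(J_2)$. Hence $Z=S\cup C$ has at most $k(2\kappa+1)$ elements.

*Step 2: finding nodes after $Z$.* Let $z^*$ be the last node of $Z$. Whether it lies in $S$ or in $C$, it belongs to $N(v)$ for at least $q-1$ nodes $v\in\bigcup_jJ_j$. For each of them choose $u(v)$ with $v,z^*\in fa(u(v))$. The nodes $u(v)$ are distinct, because no family contains two of the $v$. Also $u(v)\ge z^*$.

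Let $E$ be the set of those $u(v)$ that exceed $z^*$, so that $|E|\ge q-2\ge k|Z|+2$. The latent members of $fa(u(v))\subseteq N(v)$ lie in $S$. Hence the nodes of $E$ are observed and have their latent parents in $S$. They are children of $z^*$, so they are exposed.

*Step 3: choosing the node.* For each $z\in Z$, take a maximum matching between $\{v\in E:z\notin pa(v)\}$ and $S$, along arrows. Let $E_z$ be the matched nodes of $E$. Since $|E_z|\le k$, there is a node $u\in E$ outside $\{y\}\cup\bigcup_zE_z$.

The generic rank of a matrix with prescribed zeros is the size of a maximum matching of its free entries (Edmonds 1967). So the vectors $g_v$, $v\in E_z$, are generically independent. If $z\notin pa(u)$, maximality shows that no vector supported on $pa(u)\cap H$ increases their rank. This is (B.1).

Cutting $u$ changes only the family $fa(u)$. That family meets exactly one $J_j$, say $J_q$. Thus $J_1,\dots,J_{q-1}$ and $C$ satisfy Lemma 3 in both $G$ and $G^u$, and Lemma 4 applies.

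Each cut takes polynomial time and lowers $e$ by one. It increases neither $k$ nor $d$, and every arrow still points to an exposed node. We repeat until $e<2\kappa qk+k=O(k^3d^4)$. We then delete the isolated observed nodes, which are independent of all others and affect neither identified sets nor the existence of a formula. At most $(e+k)(d+1)=O(k^3d^5)$ nodes remain.

Each map $A\mapsto A^u$ is a coordinate projection, so proper algebraic subsets pull back to proper algebraic subsets. Parts 1 and 2 follow by composition.

It remains to decide the three properties on $G^*$. A semialgebraic property holds generically if and only if it holds on a dense set. A semialgebraic subset of the line is finite if and only if it contains no interval. Rational identification is equivalent to $\alpha_{yx}$ being constant on the generic complex fibre of $A\mapsto\Sigma(A)$. This is because a generically injective dominant map of complex varieties is birational (Harris 1992, Proposition 7.16), and a complex formula gives a real one on taking real parts.

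Each property is therefore a sentence over the reals with a bounded number of quantifier blocks, whose length and degrees are polynomial in the size of $G^*$. Such sentences are decidable in time exponential in a polynomial of that size (Renegar 1992). □

## Appendix C: Proof of Proposition 1

Given positive integers $s_1,\dots,s_r$, it is NP-complete to decide whether $\sum_i\pm s_i=0$ for some choice of signs (Karp 1972).

Take one latent source $U$ and observed sources $z_0,\dots,z_r$. They are followed by the ordered set $M=\{x,v_1,w_1,\dots,v_r,w_r\}$ and then by $y$. Each node of $M$ has all its predecessors as parents, except that the arrows $v_i\to w_i$ are absent. The parents of $y$ are $U$ and the nodes of $M$.

For $t\in\mathbb R^M$, define
$$\ell_0(t)=\sum_is_i(t_{v_i}-t_{w_i}),\qquad \ell_i(t)=t_{v_i}+t_{w_i}-t_x\quad(1\le i\le r),$$
and write $\ell_j(t)=\sum_v\ell_{jv}t_v$. Let $X_y$, the $X_{z_j}$ and auxiliary variables $e_v$, $v\in M$, be independent standard normal. Put $X_v=e_v+\sum_j\ell_{jv}X_{z_j}$. This defines an integer positive definite matrix $\Sigma$.

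We may scale $U$ to unit variance, and it must be independent of the $X_{z_j}$. Put $t_v=\operatorname{cov}(U,e_v)$ and $t_y=\operatorname{cov}(U,X_y)$. The joint law is nonsingular if and only if $\|t\|^2+t_y^2<1$. Condition (2.1) for the pair $v_i,w_i$ is $t_{v_i}t_{w_i}=0$.

The regression of $X_y$ on all its predecessors is
$$\gamma\Big(U-\sum_{v\in M}t_vX_v+\sum_j\ell_j(t)X_{z_j}\Big),\qquad\gamma=\frac{t_y}{1-\|t\|^2}.$$
So the remaining conditions are $\gamma\,\ell_j(t)=0$ for all $j$, and $\alpha_{yx}=-\gamma t_x$.

The choice $t=0$, $t_y=0$ shows that $0\in\mathcal I_G(\Sigma)$. A nonzero value requires $t_x\ne0$ and $\ell_j(t)=0$ for all $j$. Each pair $(t_{v_i},t_{w_i})$ is then $(t_x,0)$ or $(0,t_x)$, and $\ell_0(t)=0$ gives the required signs. Conversely, such signs give a nonzero value when $t_x$ and $t_y$ are small and nonzero. Thus the effect is identified at $\Sigma$ exactly when no such signs exist. This proves the case $k=1$.

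For $d=1$, replace each arrow $w\to v$ between observed nodes, other than $x\to y$, by $w\to h\to v$ with a new latent node $h$. The two coefficients multiply, and the error of $h$ is absorbed in that of $v$. Conversely, any coefficients and any positive error variance can be split in this way. The attainable pairs $(\Sigma,\alpha_{yx})$ are unchanged, and every node now has at most one observed parent. □

## References

Anderson TW, Rubin H (1956) Statistical inference in factor analysis. In: Proceedings of the third Berkeley symposium on mathematical statistics and probability, vol 5, pp 111–150

Barber RF, Drton M, Sturma N, Weihs L (2022) Half-trek criterion for identifiability of latent variable models. Ann Stat 50:3174–3196

Basu S, Pollack R, Roy M-F (2006) Algorithms in real algebraic geometry, 2nd edn. Springer, Berlin

Cygan M, Fomin FV, Kowalik Ł, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S (2015) Parameterized algorithms. Springer, Cham

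Dörfler J, van der Zander B, Bläser M, Liśkiewicz M (2024) On the complexity of identification in linear structural causal models. arXiv:2407.12528

Edmonds J (1967) Systems of distinct representatives and linear algebra. J Res Natl Bur Stand 71B:241–245

García-Puente LD, Spielvogel S, Sullivant S (2010) Identifying causal effects with computer algebra. arXiv:1007.3784

Gupta A, Bläser M (2024) Identification for tree-shaped structural causal models in polynomial time. In: Proceedings of the 38th AAAI conference on artificial intelligence

Harris J (1992) Algebraic geometry: a first course. Springer, New York

Hochsprung T, Sturma N, Runge J, Drton M, Gerhardus A (2026) Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105

Hollering B, Misra P, Sturma N (2026) Efficient symbolic computations for identifying causal effects. arXiv:2604.20516

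Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of computer computations. Plenum, New York, pp 85–103

Klepper S, Leamer EE (1984) Consistent sets of estimates for regressions with errors in all variables. Econometrica 52:163–183

Kuroki M, Pearl J (2014) Measurement bias and effect restoration in causal inference. Biometrika 101:423–437

Leung D, Drton M, Hara H (2016) Identifiability of directed Gaussian graphical models with one latent source. Electron J Stat 10:394–422

Miao W, Geng Z, Tchetgen Tchetgen EJ (2018) Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika 105:987–993

Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, I–III. J Symb Comput 13:255–352

Stanghellini E, Pakpahan E (2015) Identification of causal effects in linear models: beyond instrumental variables. TEST 24:489–509

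Stanghellini E, Wermuth N (2005) On the identification of path analysis models with one hidden variable. Biometrika 92:337–350

Sturma N, Drton M (2025) Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170

Sturma N, Kranzlmueller M, Portakal I, Drton M (2025) Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986

Tian J, Pearl J (2002) A general identification condition for causal effects. In: Proceedings of the eighteenth national conference on artificial intelligence, pp 567–573

Tunçel L, Vavasis SA, Xu J (2022) Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678
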